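\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}

\title{How many local moments does MMD need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a Mercer kernel $K$ on $\R^n$ is defined by a pseudo-differential operator with symbol $F$, its Maximum Mean Discrepancy can be approximated by comparing $r$ local moments. Takhanov bounded the error $d_K(r)$ of this approximation by $C_F\sum_{i>r}\sigma_i$, where $\sigma_i$ are the singular values of $F$ and $C_F$ is a uniform bound on its right singular vectors.

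We dispense with both the boundedness of the singular vectors and the summability of the singular values. Our estimate holds for every uniformly continuous kernel with a Hilbert--Schmidt symbol. For a kernel whose feature map has smoothness $s$ it reads
$$d_K\big(2(n+1)r\big)\lesssim\Big(\frac1r\sum_{i>r}\sigma_i^2\Big)^{\frac{s}{2s+n}}.$$
Approximating the given symbol cannot achieve this in general, so the proof constructs another symbol of the same kernel. The estimate is optimal for every prescribed decay of the singular values, up to constant factors in the error and in $r$. We also solve the extremal problem under the original assumption: given $C_F$ and bounds $\sigma_i$ on the singular values, the supremum of $d_K(r)$ is exactly $C_F(\sum_{i>r}\sigma_i^2)^{1/2}$.
\end{abstract}

\section{Introduction}

Two-sample tests and many generative models rest on a distance between probability distributions. A common choice is the Maximum Mean Discrepancy (MMD)~\cite{Gretton,GMMN}, which for a Mercer kernel $K$ and densities $u,v$ on $\R^n$ is given by
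$$\MMD_K(u,v)^2=\int_{\R^n\times\R^n}K(y,y')\,(u-v)(y)\,(u-v)(y')\,dy\,dy'.$$
Minimizing this distance is often called moment matching. It is then natural to ask how many moments are being matched at a given accuracy.

Takhanov~\cite{T21} made the question precise for kernels defined by a pseudo-differential operator $F(x,D)$. He showed that a symbol of rank $r$ gives a distance that compares $r$ local moments. He then introduced the error $d_K(r)$ with which a symbol of $K$ can be approximated by a symbol of rank $r$, in a norm that controls the MMD uniformly over all pairs of distributions. His main result is
\begin{equation}\label{old}
d_K(r)\le C_F\sum_{i>r}\sigma_i .
\end{equation}
Here $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the integral operator ${\rm O}_F$ with kernel $F$, and $C_F$ bounds the supremum norms of its right singular vectors. As he points out, the condition $C_F<\infty$ is difficult to verify. When it fails, or when $\sum\sigma_i$ diverges, his argument controls only a Hilbert--Schmidt error, which gives no uniform guarantee for the MMD.

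The closest other results concern Kolmogorov widths and Mercer expansions. Ismagilov's theorem~\cite{Ismagilov} bounds a width by the square root of the tail of an eigenfunction expansion; see also~\cite{KWW,CKS,T26}. Applied to the sections of $F$, the same argument sharpens~\eqref{old} to
\begin{equation}\label{isma}
d_K(r)\le C_F\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}.
\end{equation}
We regard~\eqref{isma} as essentially known and take it as our benchmark. For the Mercer expansion of a smooth kernel on a compact domain, bounded eigenfunctions were avoided in~\cite{T23} by the Gagliardo--Nirenberg inequality. That result involves the spectrum of ${\rm O}_K$. Its method does not carry over to ${\rm O}_F$, because the smoothness of $K$ gives no bound on the derivatives of a symbol of $K$.

Our main result, Proposition~\ref{main}, makes no assumption on singular vectors. If $K$ is uniformly continuous and $F$ is Hilbert--Schmidt, then for all $r\ge1$ and $\Omega>0$,
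\begin{equation}\label{new}
d_K\big(2(n+1)r\big)\le c_n\Big(E_K(\Omega)+\Omega^{n/2}\Big(\frac1r\sum_{i>r}\sigma_i^2\Big)^{1/2}\Big),
\end{equation}
where $E_K(\Omega)$ is the error of approximating the feature map of $K$ by functions of bandwidth $\Omega$. These hypotheses follow from those of~\eqref{old}. For $\sigma_i\le i^{-a}$ and a feature map of smoothness $s$, the bounds \eqref{old}, \eqref{isma} and \eqref{new} give, respectively, the rates
$$C_F\,r^{1-a}\quad(a>1),\qquad C_F\,r^{1/2-a}\quad(a>\tfrac12),\qquad r^{-\frac{2as}{2s+n}}\quad(a>\tfrac12).$$
Only the third is available when $C_F=\infty$. Even when $C_F<\infty$ it is the best of the three as soon as $s>n(a-\frac12)$, and its exponent tends to $-a$ as $s$ grows.

The proof uses the fact that one kernel has many symbols. We first make the error uniformly small on a lattice. We then fold all frequencies into a bounded set, which changes nothing on the lattice and allows interpolation between its points. Example~\ref{necessary} shows that the resulting change of symbol is necessary.

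We also prove that neither \eqref{isma} nor \eqref{new} can be improved. The bound~\eqref{isma} is sharp with constant one (Proposition~\ref{exact}). The bound~\eqref{new} is sharp in every smoothness class, up to constant factors in the error and in $r$ (Proposition~\ref{sharp}). Lower bounds for Kolmogorov widths do not suffice here, since all symbols of the kernel must be ruled out at once. Like~\eqref{old}, these statements concern $d_K(r)$; we do not claim lower bounds for other ways of approximating the MMD.

Note that the kernels in question are covariances of Priestley's oscillatory processes~\cite{Priestley}, for which non-uniqueness of the representation is classical. Mandrekar~\cite{Mandrekar} described such processes as deformed stationary curves in a Hilbert space, and Section~\ref{symbols} takes a similar view. The averaged tail in~\eqref{new} also governs sampling numbers in $L_2$~\cite{DKU}, although the problem and the proof there are different.

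\section{Preliminaries}

We assume $0\in\N$. Hilbert spaces are complex and separable, inner products are linear in the first argument, and $P_V$ is the orthogonal projection onto $V$. We write $L_2=L_2(\R^n)$, and $\mathbf e$ is the first coordinate vector of $\R^n$. The Fourier transform $\mathcal F$ is normalized to be unitary. A \emph{unitary group} is a strongly continuous unitary representation $(T_y)_{y\in\R^n}$ of $\R^n$. The basic example is the group of modulations
$$U_yf(x)=e^{\ii x^Ty}f(x),\qquad f\in L_2 .$$
Positive constants $c,c_n,c_{n,s}$ depend only on their subscripts and may change from line to line.

\subsection{Kernels and their smoothness}

A Mercer kernel is a real symmetric positive semidefinite function on $\R^n\times\R^n$. A feature map of $K$ is a map $\Phi$ into a Hilbert space $H$ with $K(y,y')=\langle\Phi(y),\Phi(y')\rangle$. Thus $\MMD_K(u,v)=\|\int\Phi(y)(u-v)(y)\,dy\|$. Any two feature maps are related by an isometry between the closed spans of their values, so the following notions depend only on $K$.

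We write $K\in C_0$ if $\Phi$ is continuous and tends to $0$ at infinity. Such a kernel is bounded and uniformly continuous. For $\Omega>0$ let $E_K(\Omega)=\inf_\Psi\sup_y\|\Phi(y)-\Psi(y)\|$, where $\Psi$ ranges over the functions
\begin{equation}\label{band}
\Psi(y)=\int_{[-\Omega,\Omega]^n}e^{\ii\xi^Ty}\,b(\xi)\,d\xi,\qquad b\in L_1([-\Omega,\Omega]^n;H).
\end{equation}
For $s=m+\lambda$ with $m\in\N$ and $0<\lambda\le1$, let $[K]_s$ be the least $M$ such that $\Phi\in C^m$ and
$$\|D^\alpha\Phi(y)-D^\alpha\Phi(y')\|\le M|y-y'|^\lambda\qquad\text{for }|\alpha|=m.$$
For $s\le1$ this says that $K(y,y)-2K(y,y')+K(y',y')\le M^2|y-y'|^{2s}$. For integer $s$, $[K]_s$ is finite if $K\in C^{2s}$ has bounded derivatives.

If $K\in C_0$, then $E_K(\Omega)\to0$ as $\Omega\to\infty$, and Jackson's inequality holds:
\begin{equation}\label{jackson}
E_K(\Omega)\le c_{n,s}[K]_s\,\Omega^{-s}.
\end{equation}
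Indeed, take a Schwartz function $\rho$ of integral one whose Fourier transform is supported in $[-1,1]^n$ and constant near $0$, and put $\rho_\Omega(y)=\Omega^n\rho(\Omega y)$. Since $\Phi$ is a uniform limit of compactly supported maps, $\rho_\Omega*\Phi$ is a uniform limit of functions~\eqref{band}. It converges uniformly to $\Phi$. All moments of $\rho$ of positive order vanish, so Taylor's formula gives~\eqref{jackson}.

\subsection{Pseudo-differential operators and approximation errors}

We use the symbol classes of~\cite{T21}, whose estimates are local in $x$. A smooth function $F:\R^n\times\R^n\to\C$ is in $S^m_{1,0}$ if
$$|D_x^\beta D_y^\alpha F(x,y)|\le C_{X,\alpha,\beta}(1+|y|)^{m-|\alpha|}\qquad(x\in X,\ y\in\R^n)$$
for all $\alpha,\beta$ and all compact $X$. A \emph{symbol} is an element of some $S^m_{1,0}$, $m\in\N$. We write $F_y=F(\cdot,y)$, and the rank of $F$ is $\dim\spn\{F_y\}$.

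The pseudo-differential operator (PDO) with symbol $F$ is $F(x,D)u=\int\hat u(y)\,U_yF_y\,dy$. Accordingly, a symbol with all $F_y\in L_2$ defines the kernel
\begin{equation}\label{KF}
K^F(y,y')=\langle U_yF_y,U_{y'}F_{y'}\rangle .
\end{equation}
This is the pointwise form of the definition in~\cite{T21}, with the proportionality constant set to one. For continuous kernels the two forms agree, as one sees by letting $\hat u$ run through an approximate identity. Put $\Sym(K)=\{F:K^F=K\}$, and call $K$ \emph{PDO-based} if this set is nonempty.

The operator $F(D,x)=\mathcal F F(x,D)^\dagger\mathcal F^{-1}$ sends $f$ to the function $y\mapsto\langle\mathcal F^{-1}f,U_yF_y\rangle$. Its norm from $L_2$ to $L_\infty$ is therefore $\sup_y\|F_y\|$, and its Hilbert--Schmidt norm is $\|F\|_{L_2(\R^{2n})}$. So the two errors introduced in~\cite{T21} are
$$d_K(r)=\inf_{F,G}\ \sup_y\|F_y-G_y\|,\qquad d_K^0(r)=\inf_{F,G}\|F-G\|_{L_2(\R^{2n})},$$
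where $F\in\Sym(K)$ and $G$ is a symbol of rank at most $r$. Requiring rank exactly $r$ gives the same infima, since small terms can be added to $G$. The first error controls the MMD, because for all densities $u,v$,
$$|\MMD_{K^F}(u,v)-\MMD_{K^G}(u,v)|\le2\sup_y\|F_y-G_y\|.$$

A symbol $F\in L_2(\R^{2n})$ is called Hilbert--Schmidt. It has a Singular Value Decomposition $F=\sum_i\sigma_if_i(x)\overline{g_i(y)}$, with $\sigma_i=\sigma_i(F)$ nonincreasing. We set
$$\tau_r(F)=\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2},\qquad V_r=\spn\{f_1,\dots,f_r\}.$$
Then $\int\dist(F_y,V)^2dy\ge\tau_r(F)^2$ whenever $\dim V\le r$, with equality for $V=V_r$. Finally, $C_F$ is the supremum of $\|g\|_{L_\infty}/\|g\|_{L_2}$ over the eigenvectors $g$ of ${\rm O}_F^\dagger{\rm O}_F$ with positive eigenvalue. These are the only eigenvectors used in the proof of~\eqref{old}.

\section{Symbols of a PDO-based kernel}\label{symbols}

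\subsection{A fixed symbol}

We begin with what can be done without changing $F$. Part (b) below contains~\eqref{isma}, proved by Ismagilov's argument. It also shows that the hypotheses of~\eqref{old} force $K$ to be uniformly continuous.

\begin{proposition}\label{fixed}
Let $F\in\Sym(K)$.
\begin{itemize}
\item[(a)] If $K$ is bounded and $V\subset L_2$ has dimension at most $r$, then $d_K(r)\le\sup_y\dist(F_y,V)$.
\item[(b)] If $F$ is Hilbert--Schmidt and $C_F<\infty$, then $d_K(r)\le C_F\tau_r(F)$ and $K\in C_0$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $F\in S^m_{1,0}$. There are subspaces $V'\subset C_c^\infty$ of the same dimension as $V$ with $\|P_V-P_{V'}\|$ arbitrarily small. For $\phi\in C_c^\infty$, the function $g(y)=\langle F_y,\phi\rangle$ satisfies $|D^\alpha g(y)|\le C_\alpha(1+|y|)^{m-|\alpha|}$. Hence $G_y=P_{V'}F_y$ defines a symbol of rank at most $r$. Since $\|F_y\|$ is bounded, the claim follows.

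(b) For almost every $y$,
$$\dist(F_y,V_r)^2=\sum_{i>r}\sigma_i^2|g_i(y)|^2\le C_F^2\tau_r(F)^2.$$
The case $r=0$ and Fatou's lemma show that $\|F_y\|$ is bounded on all of $\R^n$. Thus $y\mapsto F_y$ is weakly continuous, $\dist(F_y,V_r)$ is lower semicontinuous, and the bound holds for every $y$. Now (a) gives the estimate.

Letting $r\to\infty$, we see that $y\mapsto F_y$ is a uniform limit of maps $P_{V'}F_y$ as in (a). Each coordinate $g$ of such a map is in $L_2$, and its derivatives of order $m+1$ tend to $0$ at infinity. On unit balls $\mathcal B$ we have the standard interpolation inequality
$$\|g\|_{L_\infty(\mathcal B)}\le c_{n,m}\Big(\|g\|_{L_2(\mathcal B)}+\max_{|\alpha|=m+1}\|D^\alpha g\|_{L_\infty(\mathcal B)}\Big),$$
so $g$ tends to $0$ at infinity. Therefore $F_y$, and with it $U_yF_y$, is continuous in $y$ and vanishes at infinity.
\end{proof}

The singular values depend strongly on which symbol of $K$ is chosen.

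\begin{proposition}\label{spread}
Let $F\in C_c^\infty(\R^{2n})$ have rank at most $N$, and let $p_1,\dots,p_q>0$ have sum one. Put
$$F^t(x,y)=\sum_{j=1}^q\sqrt{p_j}\,e^{-\ii jt\mathbf e^Ty}F(x-jt\mathbf e,y).$$
Then $F^t$ has rank at most $qN$, and $K^{F^t}=K^F$ for large $t$. As $t\to\infty$, the first $qN$ singular values of $F^t$ converge to the numbers $\sqrt{p_j}\,\sigma_i(F)$, $j\le q$, $i\le N$, arranged in nonincreasing order.
\end{proposition}
\begin{proof}
The rank bound is clear. The function $U_yF^t_y$ is the sum of the translates of $\sqrt{p_j}\,U_yF_y$ by $jt\mathbf e$. For large $t$ these are supported in disjoint sets that do not depend on $y$, so $K^{F^t}=K^F$. For the same reason, the nonzero eigenvalues of ${\rm O}_{F^t}{\rm O}_{F^t}^\dagger$ are those of the block matrix
$$\big[\sqrt{p_jp_k}\;{\rm O}_FU_{(k-j)t\mathbf e}{\rm O}_F^\dagger\big]_{j,k=1}^q .$$
Its off-diagonal blocks tend to $0$ in norm, because ${\rm O}_F$ is compact and $U_z\to0$ weakly as $|z|\to\infty$.
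\end{proof}

\begin{example}\label{necessary}
Let $F=f(x)g(y)$ with nonzero real $f,g\in C_c^\infty$ and $f$ even. Then $K=K^F$ is a smooth Mercer kernel and $d_K(1)=0$. Given $R\ge1$, take $q=2R$ and $p_j=1/q$. For large $t$ we have $\tau_R(F^t)^2\ge\|F\|^2_{L_2}/3$, while $F^t_y=0$ outside the support of $g$. So every subspace $V$ of dimension $R$ has $\sup_y\dist(F^t_y,V)\ge\gamma$, with $\gamma>0$ independent of $R$. On the other hand, $\tau_r(F^t)\le\|F\|_{L_2}$, so the right side of~\eqref{new}, minimized over $\Omega$, tends to $0$ as $r\to\infty$ uniformly over these symbols. Thus~\eqref{new} cannot be obtained by approximating the given symbol.
\end{example}

\subsection{All symbols at once}

For $\Phi(y)=U_yF_y$ we have $\dist(F_y,V)=\dist(\Phi(y),U_yV)$. It turns out that varying the symbol amounts to replacing the modulations by an arbitrary unitary group. The proof discretizes a spectral measure, in the manner of the Weyl--von Neumann theorem.

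\begin{proposition}\label{formula}
Let $K\in C_0$ be PDO-based and let $\Phi:\R^n\to H$ be a feature map of $K$. Then
$$d_K(r)=\inf_{H',T,V}\ \sup_y\dist(\Phi(y),T_yV),$$
where $H'\supseteq H$ is a Hilbert space, $T$ is a unitary group on $H'$, and $V\subseteq H'$ has dimension at most $r$.
\end{proposition}
\begin{proof}
Let $H_0$ be the closed span of the values of $\Phi$. Any $F\in\Sym(K)$ identifies $H_0$ with a subspace of $L_2$ in such a way that $\Phi(y)=U_yF_y$. Let $G$ have rank at most $r$ and $\sup_y\|F_y-G_y\|<\infty$. Taking $H'=L_2\oplus(H\ominus H_0)$, $T_y=U_y\oplus{\rm Id}$ and $V=\spn\{G_y\}$, we see that the infimum is at most $d_K(r)$.

For the converse we first choose a basis of $H_0$. Under the same identification, for $\phi\in C_c^\infty$ the function
$$\langle\Phi(y),P_{H_0}\phi\rangle=\int e^{\ii x^Ty}F(x,y)\overline{\phi(x)}\,dx$$
is a Schwartz function of $y$, by repeated integration by parts in $x$. The vectors $P_{H_0}\phi$ form a dense subspace of $H_0$. The Gram--Schmidt process therefore gives an orthonormal basis $(e_j)$ of $H_0$ for which every $a_j(y)=\langle\Phi(y),e_j\rangle$ is a Schwartz function.

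Now fix $H',T,V$ and $\epsilon>0$. Let $\Phi_N(y)=\sum_{j\le N}a_j(y)e_j$. The range of $\Phi$ is relatively compact, so we can choose $N$ with $\sup_y\|\Phi(y)-\Phi_N(y)\|\le\epsilon$. Choose also $R>0$ with $\|\Phi(y)\|\le\epsilon$ for $|y|>R$, and put $X=V+\spn\{e_1,\dots,e_N\}$.

By Stone's theorem, $T_y=\int e^{\ii x^Ty}d\Pi(x)$ for a spectral measure $\Pi$. Tile $\R^n$ by a grid of half-open cubes $Q$ with centres $x_Q$ and diameter at most $\epsilon/R$. For each $Q$ choose a linear isometry $J_Q$ from the finite-dimensional space $\Pi(Q)X$ into $C_c^\infty({\rm int}\,Q)\subset L_2$. Then $Jw=\sum_QJ_Q\Pi(Q)w$ is an isometry from $X$ into $L_2\cap C^\infty$. For $w,v\in X$ and $|y|\le R$, each of the numbers $\|w-T_yv\|$ and $\|Jw-U_yJv\|$ is within $\epsilon\|v\|$ of
$$\Big(\sum_Q\big\|\Pi(Q)\big(w-e^{\ii x_Q^Ty}v\big)\big\|^2\Big)^{1/2}.$$
Consequently,
\begin{equation}\label{intertwine}
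\|Jw-U_yJv\|\le\|w-T_yv\|+2\epsilon\|v\| .
\end{equation}

Put $u_j=Je_j$ for $j\le N$. For $j>N$ choose unit vectors $u_j\in C_c^\infty$, orthogonal to $JX$ and supported in the interiors of distinct cubes. Define
$$F'(x,y)=e^{-\ii x^Ty}\sum_ja_j(y)u_j(x).$$
For $x$ in a compact set the sum is finite, and the $a_j$ are Schwartz functions. Hence $F'\in S^0_{1,0}$. The $u_j$ are orthonormal, so $K^{F'}=K$ and $\|U_yF'_y-J\Phi_N(y)\|\le\epsilon$.

For $|y|\le R$, apply~\eqref{intertwine} with $w=\Phi_N(y)$ and $v=P_VT_{-y}\Phi(y)$. This gives
$$\dist(F'_y,JV)\le\|U_yF'_y-U_yJv\|\le\dist(\Phi(y),T_yV)+2\epsilon+2\epsilon\|\Phi(y)\|.$$
For $|y|>R$ we have $\|F'_y\|\le\epsilon$. Apply Proposition~\ref{fixed}(a) to $F'$ and $JV$, and let $\epsilon\to0$.
\end{proof}

\section{Intrinsic dimensionality without bounded singular vectors}

The key step is that it suffices to approximate a symbol on a lattice, however fast it oscillates between the lattice points. We use two classical devices: Shannon's formula with oversampling, and a family of $n+1$ shifted grids, as in dimension theory.

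\begin{proposition}\label{lattice}
Let $K\in C_0$, $F\in\Sym(K)$ and $\Omega>0$. Let $\Lambda=y_0+h\Z^n$, where $y_0\in\R^n$ and $h=\frac{\pi}{2(n+1)\Omega}$. For every $V\subset L_2$ of dimension at most $r$,
$$d_K\big((n+1)r\big)\le c_n\Big(E_K(\Omega)+\sup_{z\in\Lambda}\dist(F_z,V)\Big).$$
\end{proposition}
\begin{proof}
Put $\Phi(y)=U_yF_y$, $\delta=\sup_{z\in\Lambda}\dist(F_z,V)$ and $\ell=2\pi/h=4(n+1)\Omega$.

\emph{Folding the frequencies.} The $n+1$ sets
$$A_k=\{t\in\R:\dist(t,4k\Omega+\ell\Z)<2\Omega\},\qquad k=0,\dots,n,$$
are disjoint. Hence for each $x\in\R^n$ some $A_k$ contains no coordinate of $x$. Let $k(x)$ be the least such $k$. There is a unique point
$$\kappa(x)\in(x+\ell\Z^n)\cap\big[(4k+2)\Omega,\ (4k-2)\Omega+\ell\big]^n,\qquad k=k(x).$$
The map $\kappa$ is measurable, and $T_yf(x)=e^{\ii\kappa(x)^Ty}f(x)$ is a unitary group on $L_2$. Let $P_k$ be multiplication by the indicator of $\{x:k(x)=k\}$. These are mutually orthogonal projections with sum ${\rm Id}$.

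Since $\ell h=2\pi$, we have $T_z=U_z$ for $z\in h\Z^n$. Put $W=T_{-y_0}U_{y_0}V$. For $z\in\Lambda$ we get $T_zW=U_{z-y_0}U_{y_0}V=U_zV$, and so
\begin{equation}\label{onlattice}
\dist(T_{-z}\Phi(z),W)\le\delta\qquad(z\in\Lambda).
\end{equation}

\emph{Interpolation.} Let $I_k=[(4k+1)\Omega,(4k-1)\Omega+\ell]^n$. Choose a smooth $\chi_k$ equal to one on $I_k$ and compactly supported in the cube $(4k\Omega,4k\Omega+\ell)^n$, in such a way that $\chi_k(\Omega\,\cdot)$ does not depend on $\Omega$. Then
$$\varphi_k(y)=\ell^{-n}\int\chi_k(\zeta)e^{-\ii\zeta^Ty}d\zeta$$
is a fixed Schwartz function of $\Omega y$. Since $\Omega h$ depends only on $n$,
\begin{equation}\label{lebesgue}
\sum_{z\in\Lambda}|\varphi_k(y-z)|\le c_n\qquad(y\in\R^n).
\end{equation}
The functions $e^{-\ii\zeta^Tz}$, $z\in\Lambda$, form an orthogonal basis on that cube. Expanding $\chi_k(\zeta)e^{-\ii\zeta^Ty}$ in this basis gives
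\begin{equation}\label{shannon}
e^{-\ii\zeta^Ty}=\sum_{z\in\Lambda}\varphi_k(y-z)e^{-\ii\zeta^Tz}\qquad(\zeta\in I_k).
\end{equation}

Let $\Psi:\R^n\to L_2$ be of the form~\eqref{band}, and put $E=\sup_y\|\Phi(y)-\Psi(y)\|$. If $k(x)=k$ and $\xi\in[-\Omega,\Omega]^n$, then $\kappa(x)-\xi\in I_k$. So~\eqref{shannon} yields the identity of multiplication operators
$$e^{\ii\xi^Ty}P_kT_{-y}=\sum_{z\in\Lambda}\varphi_k(y-z)\,e^{\ii\xi^Tz}P_kT_{-z}.$$
Applying it to $b(\xi)$ and integrating, which is justified by~\eqref{lebesgue}, we obtain
$$P_kT_{-y}\Psi(y)=\sum_{z\in\Lambda}\varphi_k(y-z)\,P_kT_{-z}\Psi(z).$$
By~\eqref{onlattice}, each vector $P_kT_{-z}\Psi(z)$ is within $E+\delta$ of $P_kW$. Hence the left side is within $c_n(E+\delta)$ of $P_kW$, for every $y$.

The space $W'=P_0W+\dots+P_nW$ has dimension at most $(n+1)r$. Summing over $k$ gives
$$\dist(\Phi(y),T_yW')\le E+\dist(T_{-y}\Psi(y),W')\le c_n(E+\delta).$$
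Apply Proposition~\ref{formula} and take the infimum over $\Psi$.
\end{proof}

We can now prove the main result.

\begin{proposition}[Main result]\label{main}
Let $K$ be a uniformly continuous Mercer kernel and let $F\in\Sym(K)$ be Hilbert--Schmidt, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. For all $r,k\in\N$ and $\Omega>0$,
\begin{equation}\label{general}
d_K\big((n+1)(r+k)\big)\le c_n\Big(E_K(\Omega)+\Omega^{n/2}\Big(\frac1{k+1}\sum_{i>r}\sigma_i^2\Big)^{1/2}\Big).
\end{equation}
In particular, if $[K]_s<\infty$, then for $r\ge1$,
\begin{equation}\label{smooth}
d_K\big(2(n+1)r\big)\le c_{n,s}\,[K]_s^{\frac n{2s+n}}\Big(\frac1r\sum_{i>r}\sigma_i^2\Big)^{\frac s{2s+n}}.
\end{equation}
\end{proposition}
\begin{proof}
The function $K(y,y)=\|F_y\|^2$ is integrable and uniformly continuous, so $K\in C_0$. Let $h$ be as in Proposition~\ref{lattice}, and put $\varrho(y)=\dist(F_y,V_r)$ and $\tau=\tau_r(F)$. Then
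$$\int_{[0,h)^n}\sum_{z\in y_0+h\Z^n}\varrho(z)^2\,dy_0=\int_{\R^n}\varrho(y)^2dy=\tau^2 .$$
Hence some $\Lambda=y_0+h\Z^n$ has $\sum_{z\in\Lambda}\varrho(z)^2\le h^{-n}\tau^2$. At most $k$ points $z\in\Lambda$ satisfy $\varrho(z)^2>h^{-n}\tau^2/(k+1)$. Let $V$ be spanned by $V_r$ and the vectors $F_z$ at those points. Then $\dim V\le r+k$ and
$$\sup_{z\in\Lambda}\dist(F_z,V)\le\frac{h^{-n/2}\tau}{\sqrt{k+1}}.$$
Proposition~\ref{lattice} gives~\eqref{general}. For~\eqref{smooth}, take $k=r$, use~\eqref{jackson}, and note that
$$\inf_{\Omega>0}\big(M\Omega^{-s}+\beta\Omega^{n/2}\big)\le2M^{\frac n{2s+n}}\beta^{\frac{2s}{2s+n}}\qquad(M,\beta\ge0).\qedhere$$
\end{proof}

For smoother kernels the loss in the exponent disappears. Put $\beta_r=\tau_r(F)/\sqrt r$. If $E_K(\Omega)$ decays exponentially, \eqref{general} gives $d_K(2(n+1)r)=O(\beta_r\log^{n/2}(1/\beta_r))$. If $E_K(\Omega)=0$ for some $\Omega$, it gives $O(\beta_r)$.

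The next bound complements Proposition~\ref{main}. It lacks the factor $1/r$, but it needs no increase of the rank and does not require a Hilbert--Schmidt symbol. It covers, for instance, Hilbert--Schmidt perturbations of the symbol of the Gaussian kernel, whenever the resulting kernel is bounded and uniformly continuous. Relaxing a projection to a positive contraction of the same trace is a familiar step in subspace approximation~\cite{DVTV}.

\begin{proposition}\label{average}
Let $K$ be a bounded, uniformly continuous PDO-based kernel, and put
$$\omega_K(h)=\sup\{\|\Phi(y+t)-\Phi(y)\|:y\in\R^n,\ t\in[0,h]^n\}.$$
For all integers $R\ge r\ge0$ and all $h>0$,
$$d_K(R)\le\sqrt{\frac{R+1}{R+1-r}}\,\Big(\omega_K(h)+h^{-n/2}d_K^0(r)\Big).$$
\end{proposition}
\begin{proof}
Let $F\in\Sym(K)$ and let $G$ have rank at most $r$, with $\Delta=\|F-G\|_{L_2(\R^{2n})}<\infty$. Put $\Phi(y)=U_yF_y$, $V=L_2\cap\spn\{G_y\}$ and $\varrho(y)=\dist(F_y,V)$, so that $\|\varrho\|_{L_2}\le\Delta$. The operator
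$$Q=h^{-n}\int_{[0,h]^n}U_tP_VU_{-t}\,dt$$
satisfies $0\le Q\le{\rm Id}$ and $\Tr Q\le r$. For $t\in[0,h]^n$,
$$\dist(F_y,U_tV)=\dist(\Phi(y),U_{y+t}V)\le\omega_K(h)+\varrho(y+t).$$
Taking the root mean square over $t$, we get
$$\langle({\rm Id}-Q)F_y,F_y\rangle^{1/2}\le\omega_K(h)+h^{-n/2}\Delta .$$
Let $V'$ be spanned by $R$ leading eigenvectors of $Q$. The remaining eigenvalues are at most $r/(R+1)$, so ${\rm Id}-Q\ge(1-\frac r{R+1})({\rm Id}-P_{V'})$. Apply Proposition~\ref{fixed}(a) to $V'$ and take the infimum over $F$ and $G$.
\end{proof}

\section{Optimality of the bounds}

Both lower bounds come from a finite problem. For a real $N\times L$ matrix $A$ with columns $a_1,\dots,a_L$, put
$$w_r(A)=\inf\ \max_{l\le L}\dist(Ja_l,T^lV).$$
The infimum is over Hilbert spaces $H$, linear isometries $J:\C^N\to H$, unitary operators $T$ on $H$, and subspaces $V\subseteq H$ of dimension at most $r$.

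Fix $\psi\in C_c^\infty((-\frac12,\frac12)^n)$ with $0\le\psi\le1$ and $\psi(0)=1$. Given $h>0$ and $0<\eta\le1/h$, choose real, even, orthonormal $f_1,\dots,f_N\in C_c^\infty(\{|x|<\eta\})$ and define
\begin{equation}\label{plant}
F(x,y)=\sum_{j=1}^N\sum_{l=1}^LA_{jl}\,f_j(x)\,\psi(y/h-l\mathbf e).
\end{equation}

\begin{proposition}\label{finite}
Let $F$ be given by~\eqref{plant} and let $\mu=\max_l|a_l|$. Then $K=K^F$ is a Mercer kernel in $C_0$, and
$$|K|\le\mu^2,\qquad[K]_s\le c_{n,s}\,\mu h^{-s},\qquad\sigma_1(F)\le h^{n/2}\|A\|,\qquad d_K(r)\ge w_r(A)-\eta Lh\mu .$$
\end{proposition}
\begin{proof}
The kernel is real because $F$ is real and even in $x$. Let $J:\C^N\to L_2$ send the coordinate vectors to $f_1,\dots,f_N$. A feature map is
$$\Phi(y)=\sum_l\psi(y/h-l\mathbf e)\,U_yJa_l .$$
The terms have disjoint compact supports, so $K\in C_0$ and $\|\Phi\|\le\mu$. Since $\eta\le1/h$, Leibniz's rule gives $\|D^\alpha\Phi\|\le c_{n,\alpha}\mu h^{-|\alpha|}$. For $s=m+\lambda$ and $|\alpha|=m$ it follows that
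$$\|D^\alpha\Phi(y)-D^\alpha\Phi(y')\|\le c_{n,s}\mu h^{-m}\min\{1,|y-y'|/h\},$$
which bounds $[K]_s$. The functions $\psi(y/h-l\mathbf e)$ are orthogonal and have norm at most $h^{n/2}$, which bounds $\sigma_1(F)$. Finally, $\|\Phi(lh\mathbf e)-Ja_l\|\le\eta Lh\mu$, and every unitary group satisfies $T_{lh\mathbf e}=(T_{h\mathbf e})^l$. Proposition~\ref{formula} gives the last inequality.
\end{proof}

We will choose $A$ with independent uniform random signs. We use three standard facts; for the first two see~\cite{Vershynin}.
\begin{itemize}
\item[(i)] The unit ball and the unit sphere of $\C^d$ have $\epsilon$-nets of size at most $(1+2/\epsilon)^{2d}$.
\item[(ii)] By Talagrand's inequality, a convex $\lambda$-Lipschitz function $Z$ of independent signs satisfies $\mathbb P(|Z-\E Z|\ge t)\le2e^{-ct^2/\lambda^2}$. Hence for $m\ge2$ such functions, $\E\max_iZ_i\le\max_i\E Z_i+c\lambda\sqrt{\log m}$.
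\item[(iii)] By Bernstein's inequality, the maximum modulus of a trigonometric polynomial of degree at most $L$ is at most twice its maximum over $7L$ equally spaced points.
\end{itemize}

\subsection{Kernels of given smoothness}

To match~\eqref{smooth} without a logarithmic loss, we need a matrix with only $O(r)$ columns for which $w_r$ is large.

\begin{proposition}\label{random}
There are absolute constants $B\in\N$ and $c_0$ with the following property. For every $r\ge1$, with $N=Br$ and $L=BN$, there is a real $N\times L$ matrix $A$ with unit columns such that $\|A\|\le c_0$ and $w_r(A)\ge1/\sqrt2$.
\end{proposition}
\begin{proof}
Let the entries of $\sqrt N A$ be independent signs. In this proof $c$ does not depend on $B\ge1$. For $\Gamma\in\C^{r\times L}$ with columns $\gamma_l$, put
$$Z(\Gamma)=\sup\Big|\sum_{l=1}^L\langle T^lI\gamma_l,Ja_l\rangle\Big|.$$
The supremum is over Hilbert spaces $H$, unitary operators $T$ on $H$, and linear contractions $I:\C^r\to H$ and $J:\C^N\to H$. Then $Z$ is a seminorm in $\Gamma$. For $\|\Gamma\|_{\rm HS}\le1$ it is a convex $N^{-1/2}$-Lipschitz function of the signs.

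\emph{A fixed $\Gamma$.} Let $\|\Gamma\|_{\rm HS}\le1$. Write $\Gamma=SQ$, where $S\in\C^{r\times r}$ has $\|S\|_{\rm HS}\le1$ and $Q\in\C^{r\times L}$ has orthonormal rows. Let $q_l$ be the columns of $Q$, and put
$$M(\theta)=\sum_{l=1}^Le^{\ii l\theta}q_la_l^T\in\C^{r\times N}.$$
Suppose first that $T=\sum_\nu e^{\ii\theta_\nu}\Pi_\nu$ has finite spectrum. Then
\begin{align*}
\Big|\sum_l\langle T^lI\gamma_l,Ja_l\rangle\Big|
&=\Big|\sum_\nu\Tr\big((\Pi_\nu J)^\dagger\,\Pi_\nu IS\,M(\theta_\nu)\big)\Big|\\
&\le\max_\theta\|M(\theta)\|\sum_\nu\|\Pi_\nu J\|_{\rm HS}\|\Pi_\nu IS\|_{\rm HS}
\le\sqrt N\max_\theta\|M(\theta)\|,
\end{align*}
by the Cauchy--Schwarz inequality. Every unitary operator is a norm limit of such operators, so $Z(\Gamma)\le\sqrt N\max_\theta\|M(\theta)\|$.

For unit vectors $p\in\C^r$ and $p'\in\C^N$, the quantity $p^\dagger M(\theta)p'$ is a linear form in the signs. Its coefficient vector has norm $N^{-1/2}$, because $\sum_l|p^\dagger q_l|^2=1$. Take $\frac14$-nets for $p$ and $p'$, and use (iii) for $\theta$. Then $\max_\theta\|M(\theta)\|$ is at most four times the largest modulus of $7L\cdot9^{2r+2N}$ such forms. Since $r\le N$ and $L\le N^2$, (ii) gives $\E\max_\theta\|M(\theta)\|\le c$. Thus
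$$\E Z(\Gamma)\le c\sqrt N .$$

\emph{All $\Gamma$.} Let $Z^*=\sup\{Z(\Gamma):\|\Gamma\|_{\rm HS}\le1\}$. Since $Z$ is a seminorm, $Z^*$ is at most twice the maximum of $Z$ over a $\frac12$-net of size at most $5^{2rL}$. By (ii),
$$\E Z^*\le c\big(\sqrt N+\sqrt{rL/N}\big)=2c\sqrt{L/B}.$$
The same net argument for linear forms gives $\E\|A\|\le c\sqrt B$. By Markov's inequality, there is a choice of signs for which both $Z^*$ and $\|A\|$ are at most three times their expectations. Fix $B$ so large that this gives $Z^*\le\sqrt L/2$. Then also $\|A\|\le c_0$ for an absolute constant $c_0$.

Now let $J,T,V$ be as in the definition of $w_r(A)$, and let $I$ be a partial isometry from $\C^r$ onto $V$. Write the projection of $Ja_l$ onto $T^lV$ as $T^lI\gamma_l$ with $|\gamma_l|\le1$. Then
$$\sum_{l=1}^L\big(1-\dist(Ja_l,T^lV)^2\big)=\sum_{l=1}^L\langle T^lI\gamma_l,Ja_l\rangle\le\sqrt L\,Z^*\le\frac L2 .$$
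Hence one of the distances is at least $1/\sqrt2$.
\end{proof}

In the rest of the paper, $b_1\ge b_2\ge\dots>0$ is an arbitrary square summable sequence. Let $\mathcal A(b)$ be the set of Hilbert--Schmidt symbols $F$ such that $K^F$ is real and $\sigma_i(F)\le b_i$ for all $i$.

\begin{proposition}\label{sharp}
For all $s,M>0$ and $r\ge1$ there is $F\in\mathcal A(b)\cap C_c^\infty$ whose kernel $K$ satisfies $[K]_s\le M$ and
$$d_K(r)\ge c_{n,s}\,M^{\frac n{2s+n}}\Big(\frac1r\sum_{i>Br}b_i^2\Big)^{\frac s{2s+n}}.$$
There is also $F\in\mathcal A(b)\cap C_c^\infty$ whose kernel satisfies $|K|\le1$ and $d_K(r)\ge1/2$.
\end{proposition}
\begin{proof}
Take $N,L,A$ from Proposition~\ref{random} and put $\beta^2=N^{-1}\sum_{i>N}b_i^2$. By monotonicity, $\sum_{j\ge1}b_{jN}^2\ge\beta^2$. Choose $q$ with $S^2:=\sum_{j\le q}b_{jN}^2\ge\beta^2/2$, and put $p_j=b_{jN}^2/S^2$.

Let $\delta>0$. Define $h$ by $c_0\delta h^{n/2}=\beta/2$, and put $\eta=1/(5Lh)$. Let $F$ be the symbol~\eqref{plant} built from $\delta A$, and let $K=K^F$. Proposition~\ref{finite} gives
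$$|K|\le\delta^2,\qquad[K]_s\le c_{n,s}\,\delta^{1+2s/n}\beta^{-2s/n},\qquad\sigma_1(F)\le\beta/2,\qquad d_K(r)\ge\delta/2 .$$

Now replace $F$ by the symbol $F^t$ of Proposition~\ref{spread}, which for large $t$ has the same kernel. We have $\sqrt{p_j}\,\sigma_1(F)\le b_{jN}/\sqrt2$ for every $j\le q$. Hence for $(j-1)N<i\le jN$,
$$\lim_{t\to\infty}\sigma_i(F^t)\le b_{jN}/\sqrt2<b_i .$$
The singular values with $i>qN$ vanish, so $F^t\in\mathcal A(b)$ for large $t$. The first claim follows by taking $\delta=c_{n,s}M^{n/(2s+n)}\beta^{2s/(2s+n)}$ with a small enough constant. The second follows by taking $\delta=1$.
\end{proof}

Thus~\eqref{smooth} is optimal up to constant factors in the error and in the rank. In particular, let $a>1/2$ and consider uniformly continuous kernels with $[K]_s\le1$ that have a symbol with $\sigma_i\le i^{-a}$. The worst value of $d_K(r)$ over this class has exact order $r^{-2as/(2s+n)}$. Equivalently, the number of local moments needed to guarantee $d_K(r)\le\epsilon$ has exact order $\epsilon^{-(2s+n)/(2as)}$.

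The second claim shows that some quantity such as $E_K$ or $C_F$ must enter: the singular values and $\sup|K|$ alone give no rate at all. In particular, the last proposition of~\cite{T21}, which is printed with $d_K$, has to be read with $d_K^0$ if its constant is to be independent of $K$.

\subsection{Symbols with bounded singular vectors}

Finally, we determine the best possible bound in terms of the data that appear in~\eqref{old}.

\begin{proposition}\label{exact}
For every $C>0$ and $r\in\N$,
$$\sup\big\{d_{K^F}(r):F\in\mathcal A(b),\ C_F\le C\big\}=C\Big(\sum_{i>r}b_i^2\Big)^{1/2}.$$
The supremum does not change if $F$ is required to have finite rank and compact support.
\end{proposition}
\begin{proof}
The upper bound is Proposition~\ref{fixed}(b). For the lower bound, fix $N>r$, $\epsilon>0$, and numbers $\sigma_1>\dots>\sigma_N>0$ with $\sigma_j\le b_j$.

Let $\xi_{jl}$, $j\le N$, $l\le L_0$, be independent signs. For fixed $j\ne k$ the products $\xi_{jl}\xi_{kl}$ are independent signs. By (ii) and (iii), the expected maximum below is $O(\sqrt{L_0\log L_0})$; this is the Salem--Zygmund estimate~\cite{SZ}. So for large $L_0$ we can fix the signs so that
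\begin{equation}\label{flat}
\max_\theta\Big|\sum_{l\le L_0}\xi_{jl}\xi_{kl}e^{\ii l\theta}\Big|\le\epsilon L_0\qquad\text{for all }j\ne k .
\end{equation}
Append further columns of signs until every vector of $\{\pm1\}^N$ occurs equally often, and let $L$ be the total number of columns. The rows of $(\xi_{jl})$ are now orthogonal. Put $A_{jl}=\sigma_j\xi_{jl}$.

Let $J,T,V$ be as in the definition of $w_r(A)$. Let $u_j$ be the image under $J$ of the $j$th coordinate vector, and let $v$ run over an orthonormal basis of $V$. With $m_{jv}(l)=\langle T^{-l}u_j,v\rangle$,
$$\|P_VT^{-l}Ja_l\|^2=\sum_j\sigma_j^2\|P_VT^{-l}u_j\|^2+\sum_v\sum_{j\ne k}\sigma_j\sigma_k\,\xi_{jl}\xi_{kl}\,m_{jv}(l)\overline{m_{kv}(l)} .$$
The numbers $\|P_VT^{-l}u_j\|^2$ lie in $[0,1]$ and have sum at most $r$. So the first term is at most $\sum_{j\le r}\sigma_j^2$.

By the spectral theorem, each $m_{jv}$ is the sequence of Fourier coefficients of a measure on the circle of total variation at most one. By convolution, the same holds for $m_{jv}\overline{m_{kv}}$. Hence~\eqref{flat} bounds the average of the second term over $l\le L_0$ by $r\epsilon(\sum_j\sigma_j)^2$. Since $|a_l|^2=\sum_j\sigma_j^2$, we conclude that
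$$w_r(A)^2\ge\sum_{j=r+1}^N\sigma_j^2-r\epsilon\Big(\sum_{j=1}^N\sigma_j\Big)^2 .$$

The symbol~\eqref{plant} built from $CA$ is
$$F(x,y)=\sum_{j=1}^N\sigma_jf_j(x)g_j(y),\qquad g_j(y)=C\sum_{l=1}^L\xi_{jl}\,\psi(y/h-l\mathbf e).$$
The $g_j$ are orthogonal and $\|g_j\|_{L_\infty}=C$. Choose $h$ with $C^2Lh^n\|\psi\|_{L_2}^2=1$. Then this is a Singular Value Decomposition with distinct singular values, so $F\in\mathcal A(b)$ and $C_F=C$. By Proposition~\ref{finite}, letting $\eta\to0$ shows that the supremum is at least $Cw_r(A)$. It remains to let $\epsilon\to0$, then $\sigma_j\to b_j$, and then $N\to\infty$.
\end{proof}

\end{document}
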